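# The Exact Gap Between the Gaussian RKHS and Neural Networks: A Finite-Center Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Parhi and Belkin (2025) showed that the shallow ReLU network norm $\mathcal R\mathrm{TV}^2$ on $\mathbb R^d$ can diverge along Gaussian kernel machines of bounded RKHS norm, as more and more well-separated centers are added. A kernel method returns finitely many centers, and they need not be separated. We determine how large the gap can be for such a machine. In all dimensions above an absolute constant, for every $n$ and every machine $f$ with $n$ arbitrary centers,
$$\mathcal R\mathrm{TV}^2(f)\le\sqrt n\,\rho_d\,\|f\|_{\mathcal H},$$
where $\rho_d\sim4d/\sqrt\pi$ is the cost of one standard Gaussian. The constant is optimal for every $n$, so widely separated centers are exactly the worst case. This fails for $d=1$. In every dimension and for every Mahalanobis matrix, we determine the gap up to absolute constants. The order $\sqrt n$ holds for a broad class of translation-invariant kernels. For infinitely many centers, we obtain the optimal approximation-rate criterion for a finite network norm.

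## 1 Introduction

Kernel methods and neural networks fit data by controlling different norms. Given $n$ samples, a kernel method returns a *kernel machine* $f=\sum_{j=1}^n\alpha_jk(x_j,\cdot)$ of small norm in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Weight decay on a shallow ReLU network
$$x\mapsto\sum_i v_i\,(w_i^{\mathsf T}x-b_i)_+$$
controls the second-order Radon total variation $\mathcal R\mathrm{TV}^2$.

On bounded domains, the Gaussian RKHS norm dominates the network norm. Kumar, Parhi and Belkin (2025) found that this fails on $\mathbb R^d$. For odd $d$ and centers separated along a cone of directions, they bound $\mathcal R\mathrm{TV}^2(f)$ below by a multiple of $\|\alpha\|_1$. Their gap becomes infinite only in the limit of infinitely many centers, which suggests a question.

> *How large can the gap be for a kernel machine with $n$ centers?*

It is not evident that the answer is finite. When centers collide, the coefficients can be arbitrarily large while the RKHS norm stays equal to one, and the machine develops oscillations that a network must pay for. So there is a second question.

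> *Are separated centers the worst case, or can clustered centers do more damage?*

We show that the gap has order $\sqrt n$ for a broad class of kernels (Theorem 1). For the Gaussian kernel with Mahalanobis matrix $\mathbf M$ and scale $\sigma$, it is $\sqrt{nd\operatorname{tr}\mathbf M}/\sigma$ up to absolute constants (Corollary 4). Our main result, Theorem 10, gives the exact value $\sqrt n\,\rho_d$ for the standard Gaussian kernel, for all $n$ at once, whenever $d\ge d_0$. We do not compute the absolute constant $d_0$, but Example 2 shows that $d_0>1$.

In particular, for $d\ge d_0$, the kernel interpolant of labels $y$ with Gram matrix $\mathbf K$ is an infinite-width ReLU network of norm at most $\rho_d\sqrt{n\,y^{\mathsf T}\mathbf K^{-1}y}$. No further dependence on the diameter or separation of the data is needed.

The key idea is that each Radon slice of an $n$-center machine comes from an operator of rank at most $n$. Its trace norm controls the network norm, and its Hilbert–Schmidt norm is controlled by the RKHS norm. For the exact value, we show that each pair of centers with nearby projections gives a definite saving. In high dimension these savings outweigh all interactions between centers.

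## 2 Related Work

**Function Spaces of Shallow Networks.** Ongie et al. (2020) and Parhi and Nowak (2021) identified the space $\mathcal R\mathrm{BV}^2$ of finite-norm networks. Smoothness spaces on bounded domains embed into it (Parhi and Nowak, 2023; Mao, Siegel and Xu, 2024), with recent refinements by He and Tian (2026) and Li and Wang (2026). Lee (2026) gives ReLU representations for the RKHS of the exponential kernel, with error bounds relative to a data distribution. These results do not bound the norm on all of $\mathbb R^d$.

**The Gap on Unbounded Domains.** The closest work is Kumar, Parhi and Belkin (2025). Their lower bound gives a gap of at least $c(d)\sqrt n$ for odd $d$, and our extremal configurations are limits of their separated sets. Their upper estimate is in terms of $\|\alpha\|_1$, which the RKHS norm does not control. We know of no earlier upper bound that is uniform over the centers.

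**Inverse Inequalities.** Bernstein inequalities for kernel machines usually involve the separation distance (Narcowich, Ward and Wendland, 2006; Wenzel, 2026). Without it, clustering can change the answer: for critical Besov norms and $d\ge2$, Nielsen (2026) shows that coalescing Gaussians beat separated ones by a power of $n$. Separation-free results include pointwise inequalities for exponential sums (Erdélyi, 2016) and the reproducing filters of Juditsky and Nemirovski, sharpened by Ostrovskii (2024). Those filters yield a discrete analogue of our estimate (A.1). Lemma 2 is an $L_1$ strengthening of an inequality of Vybíral (2020, Theorem 7). It uses the low-rank Hankel structure familiar from spectral estimation (Chen and Chi, 2013).

## 3 Problem Setup and Preliminaries

Throughout, $c,C>0$ are absolute constants. The vector $\beta$ is uniform on $\mathbb S^{d-1}$, and $\mathbb E$ averages over $\beta$ unless stated otherwise.

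### 3.1 Kernel Machines and the Gap

**Definition 1 (Admissible kernel).** Let $S$ be an even probability density that is positive and $C^1$ on $\mathbb R^d\setminus\{0\}$. The kernel $k(x,y)=\int S(\omega)e^{i\omega\cdot(x-y)}d\omega$ is *admissible* if
$$J(k)^2:=\int|\omega|^2\Big[1+\big(d+\omega\cdot\nabla\log S(\omega)\big)^2\Big]S(\omega)\,d\omega<\infty.$$

**Example 1.** Let $k_{\mathbf M}(x,y)=\exp(-(x-y)^{\mathsf T}\mathbf M(x-y)/2\sigma^2)$ with $\mathbf M\succ0$. Write $\omega=\mathbf M^{1/2}\xi/\sigma$ with $\xi$ standard normal. Then $\omega\cdot\nabla\log S=-|\xi|^2$, and chi-square moments give
$$J(k_{\mathbf M})^2=(2d+9)\operatorname{tr}\mathbf M/\sigma^2.$$
The *standard* Gaussian kernel has $\mathbf M=\mathbf I$ and $\sigma=1$. Matérn kernels, for which $S\propto(1+|\omega|^2)^{-\nu-d/2}$, are admissible when $\nu>1$.

**Definition 2 (Gap).** $\Gamma_n(k)$ is the supremum of $\mathcal R\mathrm{TV}^2(f)/\|f\|_{\mathcal H}$ over all nonzero real machines $f=\sum_{j=1}^n\alpha_jk(x_j,\cdot)$.

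### 3.2 Exponential Sums

Let $e_t(r)=e^{-irt}$ for $t\in\mathbb R$. An *exponential sum with $n$ nodes* is $a=\sum_{j=1}^n\alpha_je_{t_j}$ with $\alpha_j\in\mathbb C$. For a weight $p$, put $\|a\|_p^2=\int|a|^2p$. We write
$$F^\vee(t)=\int F(r)e^{irt}dr,\qquad\|F\|_A=\frac1{2\pi}\int|F^\vee(t)|\,dt.$$
This norm is submultiplicative and dominates $\sup|F|$. It satisfies Carlson's inequality $\|F\|_A^2\le\|F\|_2\|F'\|_2$.

### 3.3 The Second-Order Radon-Domain Bounded Variation Space

We use the following description (Ongie et al., 2020; Parhi and Nowak, 2021). A function lies in $\mathcal R\mathrm{BV}^2(\mathbb R^d)$ exactly when it is an affine function plus
$$\int_{\mathbb S^{d-1}\times\mathbb R}\big[(\beta\cdot x-t)_+-(-t)_+\big]\,d\mu(\beta,t)\tag{1}$$
for a finite even signed measure $\mu$. This measure is unique, and $\mathcal R\mathrm{TV}^2(f)$ is its total variation.

For a machine $f$ with an admissible kernel, define
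$$p_\beta(r)=|\mathbb S^{d-1}|\,r^{d-1}S(r\beta)\mathbf 1_{r>0},\qquad a_\beta=\sum_j\alpha_je_{\beta\cdot x_j}.$$
Polar coordinates give $f(x)=\mathbb E\,h_\beta(\beta\cdot x)$, where $h_\beta=\operatorname{Re}(p_\beta a_\beta)^\vee$ and $h_{-\beta}(-t)=h_\beta(t)$. Taylor's formula then gives (1) with density $h_\beta''(t)$. Hence
$$\|f\|_{\mathcal H}^2=\mathbb E\|a_\beta\|_{p_\beta}^2,\qquad \mathcal R\mathrm{TV}^2(f)=\mathbb E\int_{\mathbb R}\big|\operatorname{Re}(r^2p_\beta a_\beta)^\vee(t)\big|\,dt,\tag{2}$$
provided the last expression is finite. The proof of Theorem 1 shows that it always is. The parity of $d$ plays no role.

## 4 $\mathcal R\mathrm{TV}^2$ of a Machine with Arbitrary Centers

In this section we find the order of the gap in every dimension.

**Theorem 1.** *For every admissible kernel and all $n,d\ge1$,*
$$\sqrt n\;\mathcal R\mathrm{TV}^2(k(0,\cdot))\le\Gamma_n(k)\le C\,J(k)\sqrt n.$$

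The number of centers enters through the following lemma.

**Lemma 2 (Rank inequality).** *If $u,v\in L_1\cap L_2(\mathbb R)$ and $a$ has $n$ nodes, then*
$$\|(u*v)\,a\|_A\le\sqrt n\,\|a\|_{|u|^2*|v|^2}.$$

**Proof.** The kernel $u(r)v(s)a(r+s)$ has rank at most $n$ and Hilbert–Schmidt norm $\|a\|_{|u|^2*|v|^2}$. Let $\sum_{i\le n}\lambda_iu_i(r)v_i(s)$ be its singular value decomposition. Integrating along the lines $r+s=\text{const}$ gives $(u*v)a=\sum_i\lambda_i\,u_i*v_i$. By Cauchy–Schwarz and Plancherel, $\|u_i*v_i\|_A\le1$. Finally, $\sum\lambda_i\le\sqrt n\,(\sum\lambda_i^2)^{1/2}$. ∎

The radial weights in (2) need not be convolutions, so we localize. The proof of the next lemma is in Appendix A.

**Lemma 3 (General weights).** *Let $p>0$ be integrable and $C^1$ on $(0,\infty)$, and put $w=r^2\sqrt p$. Suppose $w',w/r\in L_2$, and extend these functions by zero. Let $W=\mathcal Mw'+w/r$, where $\mathcal M$ is the centered Hardy–Littlewood maximal operator. For every bounded Lipschitz function $b$ and every $a$ with $n$ nodes,*
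$$\|b\,r^2p\,a\|_A\le C\sqrt n\,\big(\|bW\|_2+\|b'w\|_2\big)\|a\|_p.$$

**Proof of Theorem 1.** Put $w_\beta=r^2\sqrt{p_\beta}$. Then $w_\beta'/w_\beta=(d+3+\omega\cdot\nabla\log S)/2r$ at $\omega=r\beta$. The $L_2$ maximal theorem therefore gives $\mathbb E\|W_\beta\|_2^2\le CJ(k)^2$. Apply Lemma 3 with $b=1$ for almost every $\beta$. The upper bound follows from (2) and Cauchy–Schwarz.

For the lower bound, take $\alpha_j=1$ and $x_j=j\lambda v$ with $|v|=1$, and let $\lambda\to\infty$. By the Riemann–Lebesgue lemma, $\|f\|_{\mathcal H}^2\to n$. When $\beta\cdot v\ne0$, the inner integral in (2) is the $L_1$ norm of a sum of $n$ translates of one function, and the translates move apart. Dominated convergence gives $\mathcal R\mathrm{TV}^2(f)\to n\,\mathcal R\mathrm{TV}^2(k(0,\cdot))$. ∎

### 4.1 Gaussian Kernels with a Mahalanobis Matrix

Let $\rho_d=\mathcal R\mathrm{TV}^2(e^{-|x|^2/2})>0$. Lemma 6 below shows that $\rho_d/d\to4/\sqrt\pi$, so $\rho_d\ge cd$ for all $d$.

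**Corollary 4.** *For all $n,d\ge1$, $\sigma>0$ and $\mathbf M\succ0$,*
$$c\,\frac{\sqrt{nd\operatorname{tr}\mathbf M}}{\sigma}\le\Gamma_n(k_{\mathbf M})\le C\,\frac{\sqrt{nd\operatorname{tr}\mathbf M}}{\sigma}.$$

**Proof.** The upper bound follows from Theorem 1 and Example 1. Substituting $\mathbf M^{1/2}x/\sigma$ for $x$ in (1) maps neurons bijectively to neurons and multiplies their weights by $Y/\sigma$, where $Y=|\mathbf M^{1/2}\beta|$. Thus $\mathcal R\mathrm{TV}^2(k_{\mathbf M}(0,\cdot))=\rho_d\,\mathbb EY/\sigma$. We have $\mathbb EY^2=\operatorname{tr}\mathbf M/d$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb EY\ge\sqrt{\operatorname{tr}\mathbf M/3d}$, and Theorem 1 gives the lower bound. ∎

### 4.2 Infinitely Many Centers

From here on, $k$ is the standard Gaussian kernel. Let $E_n(f)$ be the distance in $\mathcal H$ from $f$ to the machines with at most $n$ centers. The next result is an analogue of Stechkin's (1955) criterion for absolute convergence. It is proved in Appendix D.

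**Theorem 5.** *For every $d\ge1$ and $f\in\mathcal H$,*
$$\mathcal R\mathrm{TV}^2(f)\le Cd\sum_{n\ge0}\frac{E_n(f)}{\sqrt{n+1}}.$$
*Conversely, if $\gamma_n\downarrow0$ and $\sum\gamma_n/\sqrt{n+1}=\infty$, then some $f\in\mathcal H\setminus\mathcal R\mathrm{BV}^2(\mathbb R^d)$ has $E_n(f)\le\gamma_n$ for all $n$.*

The example $\alpha_j=1/j$ of Kumar, Parhi and Belkin has $E_n=O(n^{-1/2})$, so it lies at the critical exponent.

## 5 The Exact Gap in High Dimension

For the standard Gaussian kernel, $p_\beta=p$ is the density of the chi distribution with $d$ degrees of freedom. We first state four lemmas. Two nodes are *close* if they differ by at most $1/20$.

**Lemma 6 (Close pairs).** *We have $\rho_d/d\to4/\sqrt\pi$. Moreover, there are numbers $\varepsilon_d\to0$ with the following property. If $a$ has $n$ distinct nodes, which include $m\ge0$ disjoint close pairs, then*
$$\int\big|\operatorname{Re}(r^2pa)^\vee\big|\le(1+\varepsilon_d)\,\rho_d\sqrt{n-m/4}\;\|a\|_p.$$

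This is proved in Appendix B, and the next three lemmas are proved in Appendix C. For distinct centers $X=\{x_1,\dots,x_n\}$ with $n\ge2$, write
$$k_j=k(x_j,\cdot),\qquad\delta_j=\min_{i\ne j}|x_i-x_j|,\qquad s_j=\sum_{i\ne j}|x_i-x_j|^{-2}.$$
We identify centers with their indices.

**Lemma 7 (Crowded and isolated centers).** *Let $L\ge1$, and let $d$ be sufficiently large in terms of $L$ alone. Every $X$ has a subset $B$ such that:*

1. *every machine $f$ centered in $B$ satisfies $\mathcal R\mathrm{TV}^2(f)\le\rho_d\sqrt{0.99|B|}\,\|f\|_{\mathcal H}$;*
2. *every $j\notin B$ satisfies $\delta_j\ge L$ and $s_j\le2/(L\delta_j)$.*

**Lemma 8 (Two centers).** *There is an absolute $c_0>0$ such that, for all sufficiently large $d$ and all $|x-y|\ge1$,*
$$\mathcal R\mathrm{TV}^2\big(k(x,\cdot)\pm k(y,\cdot)\big)\le\rho_d\Big(2-\frac{c_0}{|x-y|}\Big).$$

**Lemma 9 (Cardinal functions).** *Suppose $s_j\le1/8$ for all $j\notin B$. Then there are $g_j\in\mathcal H$, $j\notin B$, with $g_j(x_i)=\mathbf 1_{i=j}$ for all $i\le n$, such that for all real $c_j$,*
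$$\Big\|\sum_{j\notin B}c_j(k_j-g_j)\Big\|_{\mathcal H}^2\le9\sum_{j\notin B}s_jc_j^2,\qquad\Big\|\sum_{j\notin B}c_jg_j\Big\|_{\mathcal H}^2\le\sum_{j\notin B}(1+10s_j)c_j^2.$$

### 5.1 Separated Centers Are Extremal

We can now state the main theorem.

**Theorem 10 (Exact gap).** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$ and every $n\ge1$,*
$$\Gamma_n(k)=\sqrt n\,\rho_d.$$
*For $n\ge2$ the supremum is not attained.*

**Proof.** Theorem 1 gives the lower bound, and $n=1$ is trivial. Fix a nonzero machine $f=\sum\alpha_jk_j$ with $n\ge2$ distinct centers. Let $L\ge5$ be an absolute constant to be chosen, and take $d$ large enough for Lemmas 7 and 8. Let $B$ be given by Lemma 7. Then $s_j\le2/L^2\le1/10$ for $j\notin B$.

**A dual function.** Let $\kappa=\operatorname{Re}(r^2p)^\vee$, and let $\zeta(\beta,t)$ be the sign of $\sum_j\alpha_j\kappa(t-\beta\cdot x_j)$. Define
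$$\Phi(x)=\rho_d^{-1}\,\mathbb E\int\zeta(\beta,t)\,\kappa(t-\beta\cdot x)\,dt.$$
By (2), for all real $c_j$,
$$\sum_jc_j\Phi(x_j)\le\rho_d^{-1}\,\mathcal R\mathrm{TV}^2\Big(\sum_jc_jk_j\Big),\tag{3}$$
with equality for $c=\alpha$. It suffices to find $h\in\mathcal H$ with $h=\Phi$ on $X$ and $\|h\|_{\mathcal H}^2<n$, because then $\mathcal R\mathrm{TV}^2(f)=\rho_d\langle f,h\rangle_{\mathcal H}$.

Put $\epsilon_j=1-|\Phi(x_j)|$. By (3) and Lemma 8, $\epsilon_j\in[0,1]$ and
$$\epsilon_i+\epsilon_j\ge\frac{c_0}{|x_i-x_j|}\qquad(j\notin B,\ i\ne j).\tag{4}$$
Set $\Delta=|B|+\sum_{j\notin B}\epsilon_j$. Then $\Delta\ge\sum_{j\le n}\epsilon_j$, and $\Delta>0$.

**Bounding the interactions.** We claim that
$$\sum_{j\notin B}s_j\le\frac2L\sum_{j\notin B}\frac1{\delta_j}\le\frac{22\,\Delta}{c_0L}.\tag{5}$$
The first inequality is Lemma 7. For the second, call $j\notin B$ *tight* if $\epsilon_j<c_0/(8\delta_j)$. The other indices contribute at most $8\Delta/c_0$ to $\sum1/\delta_j$.

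Assign each tight $j$ to one of its nearest neighbors $i$. By (4), $\epsilon_i\ge7c_0/(8\delta_j)$. Suppose two tight indices $j,j'$ are assigned to the same $i$, with $\delta_j\le\delta_{j'}\le2\delta_j$. Then $|x_j-x_{j'}|\le2\delta_{j'}$, so
$$\frac{c_0}{2\delta_{j'}}\le\epsilon_j+\epsilon_{j'}<\frac{3c_0}{8\delta_{j'}},$$
which is impossible. Hence the distances assigned to $i$ grow by factors of at least two, and their reciprocals sum to at most $16\epsilon_i/(7c_0)$. Summing over $i$ proves (5).

**Constructing the interpolant.** Let $h_B\in\operatorname{span}\{k_i:i\in B\}$ interpolate $\Phi$ on $B$. By (3) and Lemma 7,
$$\|h_B\|_{\mathcal H}^2\le0.99|B|.$$
Each $g_j$ from Lemma 9 vanishes on $B$, so it is orthogonal to $h_B$. Thus $b_j:=h_B(x_j)=\langle h_B,k_j-g_j\rangle_{\mathcal H}$ for $j\notin B$. Cauchy–Schwarz and Lemma 9 with $c_j=b_j/s_j$ give
$$\sum_{j\notin B}b_j^2/s_j\le9|B|.\tag{6}$$
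The function
$$h=h_B+\sum_{j\notin B}\big(\Phi(x_j)-b_j\big)g_j$$
equals $\Phi$ on $X$. By orthogonality and Lemma 9,
$$\begin{aligned}\|h\|_{\mathcal H}^2&\le0.99|B|+\sum_{j\notin B}(1+10s_j)\big(\Phi(x_j)-b_j\big)^2\\&\le0.99|B|+\sum_{j\notin B}\big(1-\epsilon_j+10s_j+4|b_j|+2b_j^2\big).\end{aligned}$$
From (5) and (6), we have $\sum|b_j|\le(9|B|\sum s_j)^{1/2}\le C\Delta/\sqrt L$ and $\sum b_j^2\le18\Delta/L^2$. Therefore
$$\|h\|_{\mathcal H}^2\le n-\Big(\frac1{100}-\frac C{\sqrt L}\Big)\Delta.$$
Choose $L$ so that the bracket is positive. This determines $d_0$, independently of $n$ and $X$. ∎

**Example 2 (Clusters win on the line).** For $d=1$ we have $\mathcal R\mathrm{TV}^2(f)=\int|f''|$, so $\rho_1=4e^{-1/2}$. As $\epsilon\to0$, the two-center machines $(k(\epsilon,\cdot)-k(0,\cdot))/\epsilon$ converge in both norms to $xe^{-x^2/2}$, which has RKHS norm one. Hence
$$\Gamma_2(k)\ge2+8e^{-3/2}>3.78,\qquad\text{whereas}\qquad\sqrt2\,\rho_1<3.44.$$

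## 6 Conclusion

The infinite gap between the Gaussian RKHS and shallow networks opens at the rate $\sqrt n$ in the number of centers, and its dependence on the dimension is linear. In high dimension, no arrangement of centers is more expensive than widely separated ones. We have not determined the least possible $d_0$, or the exact value of $\Gamma_n$ below it.

## Appendix A: The Rank Inequality for General Weights

This appendix proves Lemma 3.

**A local estimate.** Let $F$ be Lipschitz and supported in an interval $I$ of length $\lambda$. Let $2I$ be the concentric interval of length $2\lambda$. We claim that
$$\|Fa\|_A\le4\sqrt n\,\|F'\|_2\,\|a\|_{L_2(2I)}.\tag{A.1}$$
Let $\Lambda$ be the tent of height $\lambda$ over $2I$. It is a convolution of two indicators, so Lemma 2 gives $\|\Lambda a\|_A\le\sqrt{n\lambda}\,\|a\|_{L_2(2I)}$. On $I$ we have $\Lambda\ge\lambda/2$. Since $\|F\|_2\le\lambda\|F'\|_2$, it follows that
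$$\|F/\Lambda\|_2\le2\|F'\|_2,\qquad\|(F/\Lambda)'\|_2\le6\|F'\|_2/\lambda.$$
Carlson's inequality and submultiplicativity give (A.1).

**An adapted partition.** Let $\ell(r)$ be the largest $\ell\le r/2$ such that $\max w\le2\min w$ on $[r-\ell,r+\ell]$. It is positive, and inclusion of intervals shows that it is 1-Lipschitz. On this interval, $p=w^2/r^4$ varies by at most an absolute factor.

If $\ell(r)<r/2$, then $\max w=2\min w$ on the interval, so the integral of $|w'|$ over it is at least $w(r)/2$. If $\ell(r)=r/2$, then $w/\ell=2w/r$. In both cases,
$$w/\ell\le4W.\tag{A.2}$$

The map $r\mapsto r+\ell(r)/8$ is an increasing bijection of $(0,\infty)$ without fixed points. Let $(r_j)_{j\in\mathbb Z}$ be one of its orbits. Let $\chi_j$ be the piecewise linear partition of unity with supports $I_j=[r_{j-1},r_{j+1}]$. The Lipschitz property gives
$$2I_j\subset[r_j-\ell(r_j)/3,\ r_j+\ell(r_j)/3].$$
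So $\ell$ is comparable to $\ell(r_j)$ on $2I_j$. Hence these intervals have bounded overlap, and $|\chi_j'|\le C/\ell$.

Put $F_j=\chi_j\,b\,r^2p=\chi_jbw^2/r^2$. By (A.2) and $|w'|\le\mathcal Mw'$,
$$|F_j'|\le C\sqrt p\,\big(|b|W+|b'|w\big).$$
Now (A.1) gives
$$\|F_ja\|_A\le C\sqrt n\,\big\||b|W+|b'|w\big\|_{L_2(I_j)}\Big(\int_{2I_j}|a|^2p\Big)^{1/2}.$$
Sum over $j$ and apply Cauchy–Schwarz. ∎

## Appendix B: The Saving from Close Pairs

This appendix proves Lemma 6. After a shift by $\sqrt d$, the chi density tends to $\varphi(r)=\pi^{-1/2}e^{-r^2}$. The ratio of the two densities converges only locally, so we need an inequality that uses $a$ only on a bounded interval.

Fix $H\ge40$ and $I=[-H,H]$. Let $u(r)=(2/\pi)^{1/4}e^{-r^2}$. Then $u^2$ is the $N(0,1/4)$ density and $u^2*u^2=\varphi$. Define
$$\theta(r)=(1-|r|/H)_+\int_Iu^2(s-r/2)\,ds.$$
We have $0\le\theta\le1$. As $H\to\infty$, $\theta\to1$ pointwise and $\|\theta'\|_\infty\to0$.

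### B.1 The Gaussian Weight

**Lemma 11.** *If $a$ has $n$ distinct nodes, which include $m$ disjoint close pairs, then*
$$\sqrt\pi\,\|\theta\varphi a\|_A\le\sqrt{n-m/4}\,\Big(\int_{-5H}^{5H}|a|^2\varphi\Big)^{1/2}.$$

**Proof.** Write $\sqrt\pi\,\theta\varphi=K\cdot(u*\mathbf 1_Iu)$, where $K(r)=e^{-r^2/2}(1-|r|/H)_+$. The function $K^\vee/2\pi$ is the standard normal density convolved with a Fejér probability density. For a complex function $g$ with $|g|\le1$, put $G=g*K^\vee/2\pi$. Then $|G|\le1$, the spectrum of $G$ lies in $I$, and $G$ is $\sqrt{2/\pi}$-Lipschitz.

Define a contraction $T$ on $L_2(\mathbb R)$ by $(T\xi)^\vee=G\xi^\vee$. It moves supports by at most $H$. Plancherel gives
$$\frac1{2\pi}\int g\,(\sqrt\pi\,\theta\varphi a)^\vee=\sum_j\alpha_j\langle\mathbf 1_IT(ue_{t_j}),ue_{t_j}\rangle.\tag{B.1}$$
By duality, it suffices to bound this sum. For a set $Y$ of nodes and an interval $U$, let $E_Y=\operatorname{span}\{e_t:t\in Y\}$, and let $P_{Y,U}$ be the orthogonal projection onto $\mathbf 1_UuE_Y$.

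**Step 1: Splitting the pairs.** For distinct $s,t\notin Y$, we claim that
$$\|P_{Y\cup\{s\},I}-P_{Y\cup\{t\},I}\|_{\rm HS}^2\le(s-t)^2/2.\tag{B.2}$$
Work in $L_2(I,u^2)$. Let $b=e_s+\sum_{y\in Y}c_ye_y$ be orthogonal to $E_Y$, and put
$$q=\frac{e_s}{s-t}+\sum_{y\in Y}\frac{c_ye_y}{y-t}+c_te_t,$$
with $c_t$ chosen so that $qe^{irt}$ has mean zero. Then $(qe^{irt})'=-ibe^{irt}$. The law $N(0,1/4)$ conditioned on an interval has Poincaré constant at most $1/4$ (Brascamp and Lieb, 1976). Hence $\|q\|\le\|b\|/2$.

Since $b-(s-t)q\in E_{Y\cup\{t\}}$, the angle $\vartheta$ between $b$ and this space satisfies $\sin\vartheta\le|s-t|/2$. The left side of (B.2) equals $2\sin^2\vartheta$, which proves the claim.

Enflo's (1969) inequality states that a Hilbert-valued function $F$ on $\{\pm1\}^m$ satisfies
$$\mathbb E_\epsilon\|F(\epsilon)-F(-\epsilon)\|^2\le\sum_i\mathbb E_\epsilon\|F(\epsilon)-F(\epsilon^{(i)})\|^2,$$
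where $\epsilon^{(i)}$ has its $i$th sign flipped. Let $\epsilon$ select one node from each close pair, and let $F(\epsilon)$ be the corresponding projection. By (B.2), some selection $Y$, with complementary selection $Y'$, satisfies
$$\|P_{Y,I}-P_{Y',I}\|_{\rm HS}^2\le m/800.\tag{B.3}$$

**Step 2: Translating the projection.** Fix $U=[r_-,r_+]$, and let $P=P_U^h$ project onto $\mathbf 1_Uu(\cdot-h)E_Y$. Since $u(r-h)\propto e^{2hr}u(r)$, we have $\partial_hP=2[(1-P)rP+Pr(1-P)]$. Therefore
$$\|\partial_hP\|_{\rm HS}^2=8\|(1-P)rP\|_{\rm HS}^2=2\,\partial_h\operatorname{tr}(rP).$$
Let $(a_i)$ be an orthonormal basis of $E_Y$ in $L_2(U,u^2(\cdot-h))$, and put $D_h(r)=u^2(r-h)\sum_i|a_i(r)|^2$. Differentiation preserves $E_Y$ and has purely imaginary trace there. Integrating $D_h'$ over $U$ thus gives
$$\operatorname{tr}(rP)=mh-\tfrac14\big(D_h(r_+)-D_h(r_-)\big).$$
On the other hand,
$$D_h(r_\pm)=\sup_{0\ne b\in E_Y}\frac{|b(r_\pm)|^2}{\int_U|b(r)|^2e^{-2(r^2-r_\pm^2)}e^{4h(r-r_\pm)}dr}.$$
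So $D_h(r_+)$ increases with $h$, and $D_h(r_-)$ decreases. Hence $\partial_h\operatorname{tr}(rP)\le m$ and $\|\partial_hP\|_{\rm HS}\le\sqrt{2m}$.

Now take $U=[-3H,3H]$ and $\nu(z)=H^{-1}(1-|z|/H)_+$. Define the self-adjoint contraction
$$R=\int P_{Y,U+z}\,\nu(z)\,dz.$$
If $\tau_h$ is translation by $h$, then $\tau_hR\tau_h^*=\int P^h_{U+z}\,\nu(z-h)\,dz$. Since $\|\nu'\|_1=2/H$,
$$\|\tau_hR\tau_h^*-R\|_{\rm HS}\le|h|\,(\sqrt2+2/H)\sqrt m.\tag{B.4}$$

**Step 3: A commutator estimate.** Let $\widetilde R(x,x')$ be the kernel of $R$ after conjugation by the unitary map $\xi\mapsto\xi^\vee/\sqrt{2\pi}$. There $\tau_h$ is multiplication by $e^{ihx}$, and $T$ is multiplication by $G$. By (B.4) and Fatou's lemma,
$$\iint(x-x')^2|\widetilde R(x,x')|^2\le(\sqrt2+2/H)^2m.$$
The Lipschitz bound on $G$ gives $\|[T,R]\|_{\rm HS}^2\le\frac2\pi(\sqrt2+2/H)^2m$.

Put $Q=\mathbf 1_I-P_{Y,I}$. Since $I\subset U+z$ for $|z|\le H$, we have $QR=RQ=0$. Thus $QTR$ and $-RTQ$ are the off-diagonal blocks of $[T,R]$ with respect to $Q$. The conjugation $\xi(r)\mapsto\overline{\xi(-r)}$ commutes with $Q$ and $R$ and exchanges $T$ with $T^*$. So the two blocks have equal norms, and
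$$\|QTR\|_{\rm HS}\le(\sqrt2+2/H)\sqrt{m/\pi}.\tag{B.5}$$

**Step 4: Replacing $T$.** Let $Z$ be the set of the $n-m$ nodes outside $Y$. Put $Q_Z=\mathbf 1_I-P_{Z,I}$ and
$$N=P_{Z,I}T+Q_ZTR=\mathbf 1_IT-Q_ZT(1-R).$$
For $t\in Z$, we have $Q_Z(ue_t)=0$. For $t\in Y$, the function $(1-R)ue_t$ vanishes on $[-2H,2H]$, so its image under $T$ vanishes on $I$. We may therefore replace $\mathbf 1_IT$ by $N$ in (B.1).

The kernel of $N$ is supported in $I\times[-4H,4H]$. The modulus of (B.1) is thus
$$\Big|\iint N(r,s)u(r)u(s)a(s-r)\,dr\,ds\Big|\le\|N\|_{\rm HS}\Big(\int_{-5H}^{5H}|a|^2\varphi\Big)^{1/2}.$$
Since $Y'\subset Z$, (B.3) and (B.5) give
$$\|Q_ZTR\|_{\rm HS}\le\|(\mathbf 1_I-P_{Y',I})TR\|_{\rm HS}\le\Big(\frac1{\sqrt{800}}+\frac{\sqrt2+1/20}{\sqrt\pi}\Big)\sqrt m\le\sqrt{3m/4}.$$
The operators $P_{Z,I}T$ and $Q_ZTR$ have orthogonal ranges. Hence $\|N\|_{\rm HS}^2\le(n-m)+3m/4$. ∎

### B.2 Passing to the Chi Weight

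**Proof of Lemma 6.** Fix $H$ and let $d\to\infty$. All $o(1)$ terms are uniform in $n$, $m$ and $a$. Define $b$ by
$$r^2p(r)=d\,(\theta\varphi)(r-\sqrt d)+b(r)\,r^2p(r).$$
By Stirling's formula, $p(\sqrt d+\cdot)\to\varphi$ in $C^1$ on compact sets. Hence $b(\sqrt d+\cdot)\to1-\theta$ uniformly, and the derivatives converge in $L_\infty$.

*The remainder.* With $w=r^2\sqrt p$, chi-square moments give
$$\|w\|_2^2=d(d+2),\qquad\|w'\|_2^2=d(2d+5)/4,\qquad\|w/r\|_2^2=d.$$
The function $w(\sqrt d+\cdot)/d$ and its derivative converge pointwise to $\sqrt\varphi$ and $(\sqrt\varphi)'$. Their norms converge to the norms of these limits, so the convergence holds in $L_2$. By sublinearity and boundedness of $\mathcal M$, we get $W(\sqrt d+\cdot)/d\to\mathcal M(\sqrt\varphi)'$ in $L_2$. Lemma 3 now gives
$$\int|(b\,r^2pa)^\vee|\le d\,(\eta_H+o(1))\sqrt n\,\|a\|_p,\tag{B.6}$$
where
$$\eta_H=C\big(\|(1-\theta)\,\mathcal M(\sqrt\varphi)'\|_2+\|\theta'\sqrt\varphi\|_2\big)\to0\quad\text{as }H\to\infty.$$

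*The main term.* Its transform is $d\,e^{i\sqrt dt}F(t)$, where $F=(\theta\varphi\,a(\sqrt d+\cdot))^\vee$. Comparing $F$ with a constant on each period of $e^{i\sqrt dt}$ gives
$$\Big|\int|\operatorname{Re}(e^{i\sqrt dt}F)|-\frac2\pi\|F\|_1\Big|\le\frac{4\pi}{\sqrt d}\|F'\|_1\le\frac{4\pi H}{\sqrt d}\|F\|_1.\tag{B.7}$$
The last step is Bernstein's inequality. The sum $a(\sqrt d+\cdot)$ has the same nodes as $a$, so Lemma 11 gives
$$\|F\|_1\le(2\sqrt\pi+o(1))\sqrt{n-m/4}\,\|a\|_p.$$
Also $n-m/4\ge7n/8$. Combining these bounds, and letting $H\to\infty$ after $d\to\infty$, proves the inequality of Lemma 6 with $4d/\sqrt\pi$ in place of $\rho_d$.

Taking $a=1$ gives $\limsup\rho_d/d\le4/\sqrt\pi$. In this case we also have $\|F\|_1\ge2\sqrt\pi\,\theta(0)$. So (B.6) and (B.7) give $\liminf\rho_d/d\ge4\theta(0)/\sqrt\pi-\eta_H$. Letting $H\to\infty$ completes the proof. ∎

## Appendix C: Crowded and Isolated Centers

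This appendix proves Lemmas 7–9. In the first two proofs, $d$ is large enough that $\varepsilon_d\le10^{-3}$.

**Proof of Lemma 7.** We use the greedy selection from Cartan's lemma. Call $Y\subset X$ *dense* if $|Y|\ge2$ and $Y$ lies in a closed ball of radius $L|Y|$. Successively choose a dense set $Y_i$ of largest cardinality among the points not yet chosen, until none exists. Let $z_i$ be the center of its ball. Let $B$ consist of all points of $X$ within distance $2L|Y_i|$ of $z_i$ for some $i$.

The $i$th doubled ball contains fewer than $2|Y_i|$ of the points available at step $i$, since otherwise there would be a larger dense set. Every point of $B$ is counted in this way at some step. Hence $|B|\le2\sum_i|Y_i|$.

Let $j\notin B$, and let $N_j(s)$ count the other centers within distance $s$ of $x_j$. Suppose $N_j(s)>s/L$. Then these centers, together with $x_j$, form a dense set $Z$. It meets some $Y_i$, and for the first such $i$ we have $|Z|\le|Y_i|$. So $|x_j-z_i|\le s+L|Y_i|\le2L|Y_i|$, contradicting $j\notin B$. Thus $N_j(s)\le s/L$ for all $s$. This gives $\delta_j\ge L$ and
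$$s_j=\int_{\delta_j}^\infty\frac{2N_j(s)}{s^3}\,ds\le\frac2{L\delta_j},$$
which is part 2.

For $x\in Y_i$, Markov's inequality gives
$$\Pr\big(|\beta\cdot(x-z_i)|>|Y_i|/80\big)\le80L/\sqrt d.$$
An interval of length $|Y_i|/40$ is covered by $\lceil|Y_i|/2\rceil\le2|Y_i|/3$ cells of length $1/20$. Within each cell, all but at most one of the projections can be paired. The expected number of disjoint close pairs from $Y_i$ is therefore at least
$$\frac{|Y_i|}2\Big(\frac13-\frac{80L}{\sqrt d}\Big)\ge\frac{|Y_i|}7$$
for large $d$. So the projections of $B$, which are almost surely distinct, contain $m(\beta)$ disjoint close pairs with $\mathbb Em(\beta)\ge|B|/14$. By (2), Lemma 6 and Cauchy–Schwarz, every machine centered in $B$ satisfies
$$\mathcal R\mathrm{TV}^2(f)\le1.001\,\rho_d\sqrt{\tfrac{55}{56}|B|}\,\|f\|_{\mathcal H}.$$
This implies part 1. ∎

**Proof of Lemma 8.** Put $v=x-y$, and consider the event $\sqrt d\,\beta\cdot v\in[1.5,1.6]$. The density of $\sqrt d\,\beta_1$ tends to the standard normal density uniformly on $[0,1.6]$. So for large $d$, the event has probability at least $c/|v|$.

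On this event the two nodes are close. The chi distribution concentrates around $\sqrt d$, and $|\cos|<0.08$ on $[1.5,1.6]$. Hence, for large $d$,
$$\|a_\beta\|_p^2=2\pm2\int p(r)\cos(r\beta\cdot v)\,dr\le2.2.$$
By Lemma 6, the inner integral in (2) is then at most $1.001\sqrt{1.75\cdot2.2}\,\rho_d<1.97\rho_d$. For all other $\beta$, it is at most $2\rho_d$. ∎

**Proof of Lemma 9.** Put $v_{ij}=x_i-x_j$. For $z\in\mathbb C^d$, define
$$q_j(z)=\prod_{i\ne j}\Big(1-\frac{(z\cdot v_{ij})^2}{|v_{ij}|^4}\Big),\qquad V_j(z)=\sum_{i\ne j}\frac{|z\cdot v_{ij}|^2}{|v_{ij}|^4}.$$
Then $|q_j-1|\le e^{V_j}-1$. Set $g_j(x)=q_j(x-x_j)k_j(x)$ and $\psi_j=k_j-g_j$. The interpolation conditions hold by construction.

The functions $x^\gamma e^{-|x|^2/2}/\sqrt{\gamma!}$, $\gamma\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006). So $f\mapsto f(z)e^{z\cdot z/2}$ is an isometry into $L_2(\mathbb C^d,\pi^{-d}e^{-|z|^2})$. In this proof, $\mathbb E$ averages over a complex Gaussian vector $Z$ with that density. Completing the square gives, with $v=x_j-x_i$,
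$$|\langle\psi_i,\psi_j\rangle_{\mathcal H}|\le e^{-|v|^2/4}\,\mathbb E\big[(e^{V_i(Z+v/2)}-1)(e^{V_j(Z-v/2)}-1)\big].$$
The variable $V_j(Z)/s_j$ is a convex combination of standard exponential variables. By convexity, $\mathbb Ee^{\lambda V_j(Z)}\le(1-\lambda s_j)^{-1}$ for $0\le\lambda<1/s_j$. Hence
$$\|\psi_j\|_{\mathcal H}^2\le\mathbb Ee^{2V_j(Z)}-1\le3s_j.$$
For distinct $i,j\notin B$, use $V_j(Z\pm v/2)\le2V_j(Z)+s_j|v|^2/2$ and Cauchy–Schwarz. This gives
$$|\langle\psi_i,\psi_j\rangle_{\mathcal H}|\le2e^{-|v|^2/8}\le6/|v|^2.$$
Row $j$ of the Gram matrix of the $\psi_j$ thus has absolute sum at most $9s_j$. The inequality $2|c_ic_j|\le c_i^2+c_j^2$ gives the first estimate. The second follows in the same way from
$$\langle g_i,g_j\rangle_{\mathcal H}=2\cdot\mathbf 1_{i=j}-k(x_i,x_j)+\langle\psi_i,\psi_j\rangle_{\mathcal H}$$
and $\sum_{i\ne j}k(x_i,x_j)\le s_j$. ∎

## Appendix D: The Criterion for Infinitely Many Centers

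This appendix proves Theorem 5.

**Sufficiency.** Assume the series converges, and fix $\epsilon>0$. Choose machines $f_i$ with at most $2^i-1$ centers such that $f_0=0$ and $\|f-f_i\|_{\mathcal H}\le E_{2^i-1}(f)+\epsilon2^{-i}$. By Corollary 4 and the monotonicity of $E_n$,
$$\sum_i\mathcal R\mathrm{TV}^2(f_{i+1}-f_i)\le Cd\sum_i2^{i/2}\big(E_{2^i-1}(f)+\epsilon2^{-i}\big)\le Cd\Big(\epsilon+\sum_n\frac{E_n(f)}{\sqrt{n+1}}\Big).$$
So the measures representing $f_i$ in (1) converge in total variation. Since $f_i\to f$ pointwise, the affine parts converge too, and the limiting measure represents $f$. Let $\epsilon\to0$.

**Optimality.** Let $g(t)=e^{-t^2/2}$ and $\omega_l=|\int_{-1}^1g''(t+l\lambda)\,dt|$, so that $\omega_0=2e^{-1/2}>1$. Take centers $x_j=j\lambda v$, $j\ge1$, with $|v|=1$. Choose $\lambda\ge2$ so large that $\sum_{l\ne0}|l|\omega_l\le1/2$ and the Gram matrix has operator norm at most $4$. Put
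$$D_i=\gamma_{2^{i+1}}-\gamma_{2^{i+2}},\qquad\alpha_j=2^{-i/2-1}D_i\quad\text{for }2^i\le j<2^{i+1}.$$
The $i$th block of $f=\sum\alpha_jk_j$ has RKHS norm at most $D_i$, so $f\in\mathcal H$. For $2^i-1\le n<2^{i+1}-1$, truncation gives
$$E_n(f)\le\sum_{l\ge i}D_l=\gamma_{2^{i+1}}\le\gamma_n.$$
By exchanging sums and using monotonicity,
$$\sum_j\alpha_j=\tfrac12\sum_i2^{i/2}D_i\ge c\sum_i2^{i/2}\gamma_{2^{i+1}}=\infty.$$
Let $F(t)=f(tv)$. Integrating $F''$ over the intervals $[j\lambda-1,j\lambda+1]$ gives, for every $N$,
$$\int|F''|\ge\sum_{j\le N}\Big(\alpha_j-\sum_{i\ne j}\alpha_i\omega_{j-i}\Big)\ge\frac12\sum_{j\le N}\alpha_j-\frac12\sup_j\alpha_j.$$
Thus $\int|F''|=\infty$. By (1), the restriction of any function in $\mathcal R\mathrm{BV}^2(\mathbb R^d)$ to a line has a second derivative of finite total variation. Hence $f\notin\mathcal R\mathrm{BV}^2(\mathbb R^d)$. ∎
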